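# How far must a toll see? The limits of nearby information in congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an atomic congestion game, a *local* toll is computed from the latency function of its own edge. Paccagnan, Chandan, Ferguson and Marden found the best such tolls by linear programming. Can a planner do better by also looking at the surrounding edges and at the users who may travel on them? We show that, in the worst case, she cannot unless she looks very far. We consider deterministic mechanisms that see all latencies and action sets within $r$ hops of an edge, but no names of edges or users. Latencies are nonnegative combinations of positive basis functions, one of which is nondecreasing and unbounded. For games with $N$ users and $r=o(\sqrt{\log N/\log\log N})$, the best price-of-anarchy has exactly the same limit as for $r=0$. The same is true among fixed tolls. For polynomial latencies, in contrast, radius $O(\log N)$ recovers the known guarantee of global tolls to any fixed accuracy.

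---

A planner who prices a shared infrastructure must decide how much to learn about it first. Measuring the delay on a single road is easy, while collecting the travel options of a whole population is not. A natural compromise is to survey the district around each road and price the road accordingly. This compromise raises two questions:

- Does knowing the nearby infrastructure and demand improve the efficiency that tolls can guarantee?
- How large must the surveyed district be to compete with global information?

We study these questions in the model of (1). A congestion game (2) has a finite set of edges $E$ and finitely many users. User $i$ selects an action $a_i$ from a set $\mathcal A_i\subseteq 2^E$. If $|a|_e$ users select edge $e$ in the allocation $a$, each incurs the latency $\ell_e(|a|_e)$ and the toll $\tau_e(|a|_e)$. The system cost and the user costs are

$$SC(a)=\sum_{e\in E}|a|_e\,\ell_e(|a|_e),\qquad C_i(a)=\sum_{e\in a_i}\big[\ell_e(|a|_e)+\tau_e(|a|_e)\big].$$

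An *equilibrium* is an allocation in which no user can lower her cost by changing her own action. The *price-of-anarchy* compares the worst equilibrium with the optimum. For affine latencies it equals $2.012$ under optimal local tolls (1), and $2.155$ under optimal fixed (congestion-independent) local tolls (3). With global information, fixed tolls achieve $2$ (3). One might expect the guarantee to improve gradually as the planner sees further. We show that it does not move at all at any constant distance.

**Our Main Contributions.**

- Under the assumptions in the abstract, we prove that the optimal local tolls of (1) remain asymptotically optimal among all deterministic, anonymous mechanisms of radius $o(\sqrt{\log N/\log\log N})$. These mechanisms see the complete action sets of nearby users.
- The lower bound adapts to any restriction on the shape of the tolls. In particular, nearby information does not improve optimal fixed local tolls.
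- For polynomial latencies of degree $d$ and fixed $\varepsilon>0$, a deterministic, anonymous mechanism of radius $O(\log N)$ achieves $(1+\varepsilon)B_{d+1}$, where $B_{d+1}$ is the Bell number.

**Review of Information in Toll Design.** Work on atomic games has concentrated on the two extremes. Global tolls achieving the Bell number were given in (3) for affine latencies and in (4) for polynomials. They were extended and shown optimal among polynomial-time mechanisms, unless P = NP, in (5). Optimal local tolls were determined in (1), with closely related independent results in (6). The lower bounds in (1, 6) require edges with equal latencies to receive equal tolls, which already fails at radius one. Intermediate kinds of information have been studied for continuous flows (7, 8). Another line of work limits what the users, rather than the planner, can observe (9).

Our construction adapts the cluster trees and graph lifts of Kuhn, Moscibroda and Wattenhofer (10); see also (11). They show that algorithms of small radius cannot approximate vertex cover within any constant. Their conclusion does not carry over to tolls, because users reacting to one another transmit information over any distance. Indeed, tolls of radius zero already give a constant price-of-anarchy for polynomials of fixed degree. Our task is to control the equilibria under arbitrary tolls, precisely enough to recover the exact constant of (1).

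Our upper bound combines known ingredients: the tolls of (4, 5), the random clustering of (12, 13), and the averaging of cluster solutions used for linear programs in (10).

## Results

Latencies are nonnegative combinations of bases $b_1,\dots,b_m:\{1,2,\dots\}\to\mathbb R_{>0}$. **We assume throughout that $b_1$ is nondecreasing and unbounded.** Polynomials of maximum degree $d\ge1$ with nonnegative coefficients are an example.

A user *can use* an edge if it belongs to one of her actions. Two users are *adjacent* if they can use a common edge. The users who can use $e$ are at distance $1$ from $e$, the other users adjacent to them are at distance $2$, and so on. The *radius-$r$ view* of $e$ consists of:

- the marked edge $e$ and its latency;
- all users at distance at most $r$, with their complete action sets;
- the latencies of all edges these users can use.

A *mechanism of radius $r$* assigns to each edge a toll function that depends only on the isomorphism class of its view. It is thus deterministic and anonymous, and we place no limit on its computation. Radius zero gives the local mechanisms of (1).

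Let $\mathrm{PoA}_N(T)$ be the least $\gamma$ such that $SC(a)\le\gamma\,\mathrm{MinCost}(G)$ for every game $G$ with at most $N$ users and every equilibrium $a$ under the mechanism $T$. The mechanism may be chosen with knowledge of $N$.

Finally, let $\mathcal T$ be a nonempty set of admissible toll functions. Any $\tau_1,\dots,\tau_m\in\mathcal T$ define the linear local mechanism $\sum_j\alpha_jb_j\mapsto\sum_j\alpha_j\tau_j$, once a representation of each latency is fixed. Let $L_n(\mathcal T)$ be the infimum of $\mathrm{PoA}_n$ over these mechanisms. It is nondecreasing in $n$. When $\mathcal T$ consists of all nonnegative tolls, or all nonnegative fixed tolls, it is the optimal value computed by the linear programs of (1).

**Nearby information vs local information.**

**Theorem 1.** *Fix $\mathcal T$, $n$, and $0<\gamma<L_n(\mathcal T)$. There is a constant $\kappa$ such that, for every $r\ge1$, every mechanism $T$ of radius $r$ with tolls in $\mathcal T$ satisfies*

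$$\mathrm{PoA}_N(T)>\gamma\qquad\text{for all }N\ge(2r)^{\kappa r^2}.$$

The theorem makes no assumption on the sign, size or monotonicity of the tolls.

**Corollary.** *Let $\mathcal T$ be the set of all nonnegative tolls, or of all nonnegative fixed tolls, and let $r(N)=o(\sqrt{\log N/\log\log N})$. Taking the infimum over mechanisms of radius $r(N)$ with tolls in $\mathcal T$,*

$$\lim_{N\to\infty}\ \inf_T\ \mathrm{PoA}_N(T)=\lim_{N\to\infty}L_N(\mathcal T).$$

Indeed, the infimum is at most $L_N(\mathcal T)$ because linear local mechanisms are admissible. Conversely, for each $n$ and $\gamma$, the size condition of Theorem 1 holds for all large $N$.

**Logarithmic radius vs global information.** Theorem 1 is not a consequence of anonymity alone, since a larger radius does improve the guarantee.

**Theorem 2.** *Consider polynomial latencies of degree at most $d\ge1$ with nonnegative coefficients. For every $N$ and $\varepsilon\in(0,1]$, there is a mechanism $T$ with nonnegative tolls and radius $O\big(\frac d\varepsilon\log\frac{2dN}{\varepsilon}\big)$ such that*

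$$\mathrm{PoA}_N(T)\le(1+\varepsilon)B_{d+1}.$$

*For $d=1$ its tolls are fixed.*

| $d$ | Small radius, fixed tolls (lower bound) | Small radius, any tolls (lower bound) | Radius $O(\log N)$ (upper bound) |
|---|---|---|---|
| 1 | 2.15 | 2.012 | 2 |
| 2 | 5.33 | 5.101 | 5 |
| 3 | 18.36 | 15.551 | 15 |
| 4 | 89.41 | 55.452 | 52 |
| 5 | 469.74 | 220.401 | 203 |
| 6 | 3325.58 | 967.533 | 877 |

*Table 1. Price-of-anarchy with nonnegative tolls as $N\to\infty$. "Small" means $o(\sqrt{\log N/\log\log N})$. The lower bounds are the rounded values reported in (1) for radius zero, which Theorem 1 extends to small radius. The last column holds up to a factor $1+\varepsilon$.*

**Hiding the demand in plain sight.** The proof of Theorem 1 starts from a symmetric host game that contains every small game with two actions per user. Each user is attached to a *switch*, through which she either takes part in the host game or stays idle. One choice is cheap for everybody, while the other leads into a bottleneck. Which is which cannot be seen within radius $r$. The planner therefore sees only the symmetric host game, and must toll it as a local mechanism would.

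The difficulty is that the planner also tolls the switches, and could use them to destroy bad equilibria. We show that any mechanism with a bounded price-of-anarchy gives each switch a stable state in which almost all users make the intended choice. We then rewire these states, without changing any toll, to reproduce any prescribed equilibrium of a small game. Complete proofs are in the supplementary material.

## Discussion and Conclusions

The linear programs of (1) were derived for planners who know one latency function at a time. Our results show that they also give the limiting worst-case efficiency for anonymous planners who know any bounded neighbourhood, including its demand. For the degrees in Table 1, the radius at which information starts to help is at least of order $\sqrt{\log N/\log\log N}$ and at most of order $\log N$. We do not determine its exact order.

Other questions remain. Our hard instances have general action sets and very many options per user, so nearby information may well be valuable in structured road networks. The lower bound does not cover mechanisms that randomize or use identifiers. Finally, Theorem 2 concerns information only, and we make no claim about its running time.

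# Supplementary Material

## 1. Reduction to a host game

Given positive integers $n$ and $q$, the *host game* has an edge set $F$ containing $q$ edges of latency $b_j$ for each $j$. Its users are called *roles*. For each ordered pair $(A,A')$ of subsets of $F$, there are $n+1$ roles with action set $\{A,A'\}$. Let $I$ be the set of roles and $p=|I|$. For $S\subseteq I$, let $W_S$ be the game played by the roles in $S$.

**Proposition.** *For all $n,q$ and $\gamma>0$ there is a constant $\kappa$ with the following property. Let $T$ have radius $r\ge1$, and suppose $\mathrm{PoA}_N(T)\le\gamma$ for some $N\ge(2r)^{\kappa r^2}$. Then there are toll functions $\tau_1,\dots,\tau_m$, each an output of $T$, such that levying $\tau_j$ on the edges of latency $b_j$ gives*

$$SC(a)\le\gamma\,\mathrm{MinCost}(W_S)+1\tag{1}$$

*for every $S$ with $|S|\le n$ and every equilibrium $a$ of $W_S$.*

Sections 2–4 prove the Proposition. We first deduce Theorem 1, using the edge parameterization and ring instances of (1, 14).

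*Proof of Theorem 1.* Fix $\gamma'$ with $\gamma<\gamma'<L_n(\mathcal T)$. Let $\Omega$ be the set of tuples $\omega=(j,x,y,z)$, where $j$ indexes a basis and $x,y,z$ are nonnegative integers with $1\le x+y+z\le n$. Put

$$u(\omega)=(x+y)\,b_j(x+y),\qquad v(\omega)=(x+z)\,b_j(x+z),$$

where terms with a zero coefficient are zero. Let $U=\sum_\omega(u+\gamma v)$ and $\beta=\min_\omega(u+v)>0$. Choose an integer $Q$ with

$$\frac{\gamma'-\gamma}{\gamma'+1}\,Q\beta>U+1.$$

Set $q=n(Q+|\Omega|)$ and take $\kappa$ from the Proposition. Suppose that $\mathrm{PoA}_N(T)\le\gamma$ for some $N\ge(2r)^{\kappa r^2}$. Let $\tau_1,\dots,\tau_m\in\mathcal T$ be the resulting tolls, and put $f_j=b_j+\tau_j$.

Since $\gamma'<L_n(\mathcal T)$, some game with at most $n$ users has an equilibrium $a$ under this linear mechanism and an allocation $a'$ with $SC(a)>\gamma'SC(a')$. Consider the edges selected by $x$ users in both allocations, by $y$ users only in $a$, and by $z$ users only in $a'$. Let $\lambda(j,x,y,z)$ be the sum of their coefficients of $b_j$. Then $\sum\lambda u>\gamma'\sum\lambda v$. Adding the equilibrium conditions for the deviations $a_i\to a_i'$ gives

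$$\sum_\omega\lambda(\omega)g(\omega)\ge0,\qquad g(\omega)=z f_j(x+y+1)-y f_j(x+y).$$

Rescale $\lambda$ so that $\sum\lambda=Q$. Then

$$\sum\lambda(u-\gamma v)\ \ge\ \frac{\gamma'-\gamma}{\gamma'+1}\sum\lambda(u+v)\ >\ U+1.$$

Round $\lambda(\omega)$ up if $g(\omega)\ge0$, and down otherwise. The resulting integers satisfy $\sum\hat\lambda g\ge0$ and $\sum\hat\lambda(u-\gamma v)>1$.

Now build a game with user set $\mathbb Z_n$ and two actions per user. For each $\omega$, create $\hat\lambda(\omega)$ rings, each with $n$ edges of latency $b_j$ indexed by $\mathbb Z_n$. Edge $s$ of such a ring belongs to both actions of users $s+1,\dots,s+x$. It belongs only to the first action of the next $y$ users, and only to the second action of the following $z$ users. There are at most $q$ edges, so up to unused edges this game is some $W_S$ with $|S|=n$.

If everybody plays her first action, a deviation changes the deviator's cost by $\sum\hat\lambda g\ge0$. This is therefore an equilibrium, of cost $n\sum\hat\lambda u$. The second actions cost $n\sum\hat\lambda v$. This contradicts Eq. (1). ∎

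## 2. Switches and assemblies

**Parameters.** Let $V$ bound the system cost of every allocation of every $W_S$. Choose an integer $K\ge3$ with $\gamma(2V+1)\le K-2$, and set

$$\alpha=\frac1{2p^2K\,b_1(1)},\qquad \eta=\frac1{4pK}.$$

As $b_1$ is unbounded, there is a positive integer $h$ with $\gamma(V+1)/(\alpha b_1(h))\le\eta/2$. None of these constants depends on $r$. Finally, set

$$R=2r,\qquad \delta=8hp^2K(R+1)^2,\qquad M=\delta^{2R+2}.$$

**Layouts.** A *layout* is a bipartite graph whose nodes are *sites* and *gates*. Each gate has a colour in $I\times\{0,1\}$, and each site is adjacent to gates of every colour. We call the connections of a layout *links*, and reserve "edge" for games.

A layout defines a game. Each gate is an edge of latency $\alpha b_1$. Each site has its own copy of $F$ and one user of each role. The user of role $i$ has two kinds of actions:

- *idle*: select one adjacent gate of colour $(i,0)$;
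- *active*: select one adjacent gate of colour $(i,1)$, together with an action of role $i$ in her site's copy of $F$.

**Switches.** The *switch of role $i$ and type $t\in\{0,1\}$* is a graph grown as a tree of clusters, alternating between clusters of sites and clusters of gates. The root cluster has depth $0$ and consists of $M$ sites called *terminals*.

A cluster has *ports* $(c,l)$ with $l\in\{0,\dots,R\}$. For the root, the colour $c$ ranges over $(i,0)$ and $(i,1)$. For other site clusters it ranges over all colours. For a gate cluster it is the colour of that cluster.

Let $X$ be a cluster of depth at most $R$. For each port $(c,l)$ of $X$ not occupied by its parent, create a child cluster $Y$ of the opposite kind, coloured $c$ if it consists of gates. Its *return label* is

$$l'=\begin{cases}l+1&\text{if }l\ge1,\\ 1&\text{if }l=0,\ X\text{ is the root and }c=(i,1-t),\\ 0&\text{otherwise.}\end{cases}$$

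Give each node of $X$ exactly $\delta^l$ neighbours in $Y$, and each node of $Y$ exactly $\delta^{l'}$ neighbours in $X$. The parent $X$ occupies port $(c,l')$ of $Y$, which is an additional port when $l'=R+1$.

We have $|Y|=|X|$ if $l'=0$, and $|Y|=|X|/\delta$ otherwise. Hence $|X|$ is always a multiple of $\delta^{R+1}$, and the links can be realized by disjoint complete bipartite graphs. We fix one realization for each $(i,t)$.

Non-terminal sites are called *inner*. Each switch has three properties.

**(P1)** *It has at most $M$ inner sites.* A site cluster has at most $2p(R+1)^2$ grandchildren. Each is smaller by a factor of at least $\delta$, since two consecutive return labels cannot both be zero. As $\delta\ge4p(R+1)^2$, the number of sites at least halves every two levels.

**(P2)** *Each inner site has a private adjacent gate of every colour, and each terminal has one of colour $(i,t)$.* Here "private" means that different sites are assigned different gates. Assign the neighbour at port $(c,0)$. In the stated cases, the site is in turn that gate's only neighbour at port $(c,0)$.

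**(P3)** *The terminals are adjacent to only $(R+1)M/\delta$ gates of colour $(i,1-t)$.* Each of the $R+1$ relevant child clusters has size $M/\delta$.

**Assemblies.** Take $K'\le K$ switches of each role, of arbitrary types. Partition the terminals into $Z=K'M$ groups, each with one terminal of every role. Merge each group into a single *main site*. We call the resulting layout, and its game, an *assembly*. By (P1), it has at most $p(p+1)Z\le2p^2Z$ users.

We identify the user of role $i$ at a main site with the corresponding terminal. She is *correct* if she is active and her switch has type $1$, or idle and her switch has type $0$. Otherwise she *errs*.

By (P2), all inner users can be idle and all terminals correct, with no two users on the same gate. We call such an allocation a *benchmark*. Its gates contribute at most $2p^2Z\,\alpha b_1(1)=Z/K$ to the system cost.

## 3. The tolls do not depend on the assembly

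Define the *signature* $\mathrm{sig}_0(x)$ of a node to be "site" for a site, and its colour for a gate. For $k\ge1$, let $\mathrm{sig}_k(x)$ consist of $\mathrm{sig}_0(x)$ and the multiset of $\mathrm{sig}_{k-1}(y)$ over the neighbours $y$ of $x$. The following lemma is our version of the indistinguishability property in (10, 11).

**Lemma 1.** *Let $0\le k\le R$.*

*(a) All main sites of all assemblies have the same $\mathrm{sig}_k$, however the prescribed degrees between clusters are realized.*

*(b) For a non-terminal node of a switch, $\mathrm{sig}_k$ is the same in every assembly containing that switch.*

*Proof.* The *address* of a node is the sequence of triples $(c,l,l')$ leading from the root to its cluster. Main sites have the empty address. Write $w^-$ for $w$ without its last triple.

Consider a node with address $w$ of length at most $R$. At each of its ports $(c,l)$ it has $\delta^l$ neighbours, all with the same address. This address is $w^-$ at the parent's port. At any other port it is $w$ followed by $(c,l,l')$, where $l'\le l+1$. The value of $l'$ is determined by $l$, except when $w$ is empty and $l=0$.

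Call $w$ *$k$-regular* if it is empty, or if its last return label is at most $R-k+1$ and $w^-$ is $(k-1)$-regular. Every address is $k$-regular for $k\le0$, and $k$-regularity implies $(k-1)$-regularity.

For $k\ge0$, write $w\sim_k\tilde w$ if both addresses have length at most $R-k$, their nodes have the same $\mathrm{sig}_0$, and one of the following holds:

1. both are $k$-regular;
2. $k\ge1$, both end in the same triple, and $w^-\sim_{k-1}\tilde w^-$.

By induction, $\sim_k$ implies $\sim_{k-1}$ for $k\ge1$. We claim that if $w\sim_k\tilde w$ with $k\ge1$, then the two nodes have the same ports, and the addresses of their neighbours at each port are related by $\sim_{k-1}$. The conditions on length and $\mathrm{sig}_0$ are immediate, so we check the alternatives.

In case 1, neither node has an additional port, since its return label, if any, is at most $R$. At a port with $l\le R-k+1$, each neighbouring address is either the parent's or an extension with return label at most $R-k+2$. Both kinds are $(k-1)$-regular. At a port with $l>R-k+1$, we have $k\ge2$ and $l\ge1$, and neither parent occupies the port. Both addresses are then extended by $(c,l,l+1)$, and alternative 2 applies because $w\sim_{k-2}\tilde w$.

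In case 2, the parents occupy the same port and are related by assumption. At every other port, both addresses are extended by the same triple. Alternative 1 applies if $k=1$, and alternative 2 if $k\ge2$. This proves the claim.

By induction on $k$, nodes whose addresses are related by $\sim_k$ have the same $\mathrm{sig}_k$. Applying this to the empty address proves (a). Part (b) follows by induction on $k$, since every neighbour of a non-terminal node is a main site or a non-terminal node of the same switch. ∎

The *edges of a switch* are its gates and the copies of $F$ at its inner sites. Set

$$N_0=16p^2K\,\delta^{(2R+2)(R+3)}.$$

Since $R=2r$ and $\delta=O(r^2)$, we can choose $\kappa$ independent of $r$ with $N_0\le(2r)^{\kappa r^2}$. From now on, $T$ is as in the Proposition.

**Lemma 2.** *There are outputs $\tau_1,\dots,\tau_m$ of $T$, and tolls on the edges of each of the $2p$ switches, with the following property. In any assembly, levy these tolls on the switches and levy $\tau_j$ on the main-site edges of latency $b_j$. Then every equilibrium costs at most $\gamma$ times the optimum.*

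*Proof.* We first remove short cycles. An assembly $\Gamma$ has maximum degree at most $(2p+1)\delta^{R+1}\le\Delta:=\delta^{R+2}$. By the Erdős–Sachs theorem (15), for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices. Let $\Lambda$ be the bipartite double cover of such a graph, with $g=2R+2$.

By König's edge-colouring theorem, the links of both $\Gamma$ and $\Lambda$ can be numbered from $1$ to $\Delta$ so that links meeting at a node have different numbers. Define a layout $\tilde\Gamma$ on pairs of nodes by joining $(x,v)$ to $(y,v')$ whenever $xy$ and $vv'$ are links with the same number. The node $(x,v)$ inherits the kind and colour of $x$.

The projection to $\Gamma$ is bijective on each neighbourhood, so it preserves signatures. A cycle of $\tilde\Gamma$ projects to a closed non-backtracking walk in $\Lambda$, so it has length at least $2R+2$. Hence every ball of radius $R$ in $\tilde\Gamma$ is a tree. The game of $\tilde\Gamma$ has at most $2p^2KM\cdot8\Delta^{2R+2}=N_0$ users.

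The signature $\mathrm{sig}_R$ of the centre determines this rooted, coloured tree. Indeed, a signature determines all lower signatures of the same node. Removing the parent's $\mathrm{sig}_{k-1}$ from the multiset in a node's $\mathrm{sig}_k$ leaves the signatures of its children, so the tree can be reconstructed from the centre outwards.

Adjacent users belong to the same site or to sites at distance two. The radius-$r$ view of a gate is therefore determined by its ball of radius $R=2r$. Likewise, the view of the copy of $e\in F$ at a site is determined by $e$ and the ball around that site. By Lemma 1, the toll that $T$ assigns to a lift of a switch edge depends only on that edge of that switch. The toll on a lift of a main-site copy of $e$ depends only on $e$.

Suppose $e,e'\in F$ have the same latency. Exchanging them extends to an automorphism of the host game, which permutes the roles. Recolouring $\Gamma$ and $\tilde\Gamma$ accordingly gives another assembly, possibly with a different realization of the links, and its lift. The two lifted games are isomorphic by a map exchanging $e$ and $e'$ at each site. By Lemma 1(a), $e$ and $e'$ receive the same toll at main sites. This defines $\tau_1,\dots,\tau_m$.

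Finally, every allocation of $\Gamma$ lifts to an allocation of $\tilde\Gamma$ with the same loads on corresponding edges. Its cost is multiplied by the number of vertices of $\Lambda$, and equilibria lift to equilibria under $T$. The conclusion follows from $\mathrm{PoA}_N(T)\le\gamma$. ∎

All assemblies below carry the tolls of Lemma 2.

**Lemma 3.** *In any equilibrium of an assembly with $Z$ main sites, at most $\eta Z$ terminals err.*

*Proof.* A benchmark costs at most $(V+1)Z$, so the equilibrium costs at most $\gamma(V+1)Z$. By (P3), erring terminals use at most $p(R+1)Z/\delta$ gates. Those on gates of load below $h$ number at most $hp(R+1)Z/\delta\le\eta Z/2$. Each of the others incurs latency at least $\alpha b_1(h)$, so they number at most $\gamma(V+1)Z/(\alpha b_1(h))\le\eta Z/2$. ∎

## 4. Reproducing a prescribed equilibrium

We use Rosenthal's potential (2),

$$\sum_e\sum_{x=1}^{|a|_e}\big[\ell_e(x)+\tau_e(x)\big],$$

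whose change under a unilateral deviation equals the change in the deviator's cost.

A *state* $\sigma$ of a switch specifies a gate for each terminal and an action for each inner user. Let $\Psi(\sigma)$ be the potential of the switch's edges, and $\pi(\sigma)$ the number of active terminals. The potential of an assembly is the sum of $\Psi$ over its switches, plus the potentials of the copies of $F$ at its main sites. **None of these functions depends on how the terminals are grouped.**

Let $\varphi(S)$ be the minimum potential of $W_S$, and define

$$\mu_i(S)=\varphi(S\cup\{i\})-\varphi(S\setminus\{i\}),\qquad \theta_i^1=\max_{S\subseteq I}\mu_i(S),\qquad\theta_i^0=\min_{S\subseteq I}\mu_i(S).$$

Thus $\theta_i^t$ is the price of participation that most tempts a terminal of type $t$ to err. The next lemma shows that few terminals need err even at that price.

**Lemma 4.** *The switch of role $i$ and type $t$ has a state that minimizes $\Psi+\theta_i^t\pi$ and in which at most $2\eta M$ terminals err.*

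*Proof.* Choose $S$ with $\mu_i(S)=\theta_i^t$. Since $\mu_i(S)$ does not depend on whether $i\in S$, we may assume that $i\in S$ exactly when $t=1$. Take two switches of each role, of type $1$ for roles in $S$ and type $0$ for the others.

Minimize the potential jointly over all groupings of the terminals and all allocations. The minimizer is an equilibrium of its assembly, so by Lemma 3 at most $2\eta M$ terminals err. Let $\sigma_1$ be the state of one of the switches of role $i$, with $k_1\le2\eta M$ errors.

Let $\sigma$ minimize $\Psi+\theta_i^t\pi$, and let $k\le M$ be its number of errors. If $k\le k_1$ we are done, so assume $k>k_1$. At least $2M-2\eta M\ge M$ main sites have no erring terminal, and the active roles at these sites are exactly $S$.

Choose $k-k_1$ of these sites. At each, reverse the status of role $i$ and use a potential-minimizing allocation for the new set of active roles. Replace $\sigma_1$ by $\sigma$. The number of active terminals of role $i$ again equals the number of main sites where $i$ is active. We can therefore reassign the terminals of role $i$ to the main sites and obtain a valid grouping and allocation.

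Each modified site previously had potential at least $\varphi(S)$. Its potential thus increases by at most $\theta_i^t$ if $t=0$, and by at most $-\theta_i^t$ if $t=1$. Joint minimality gives

$$0\le\Psi(\sigma)-\Psi(\sigma_1)+\theta_i^t\big(\pi(\sigma)-\pi(\sigma_1)\big).$$

Hence $\sigma_1$ also minimizes $\Psi+\theta_i^t\pi$. ∎

*Proof of the Proposition.* Let $a$ be an equilibrium of $W_{S^*}$, with $|S^*|\le n$. The *intended type* of role $i$ is $1$ if $i\in S^*$ and $0$ otherwise. For each role, take $K-1$ switches of the intended type and one of the other type. Put every switch in the state given by Lemma 4.

At most $pK\cdot2\eta M=M/2$ terminals err in total. In particular, each role has at least $M/2$ correct terminals of each type. We group the terminals in three steps.

1. *Absorbing the errors.* For each erring terminal, of role $i$ and type $t$, choose $S$ with $\mu_i(S)=\theta_i^t$ such that $i\in S$ exactly when she is active. Complete her site with unused correct terminals, active for the roles in $S$ and idle for the others. Use a potential minimizer of $W_S$ there. This creates at most $M/2$ sites, so enough correct terminals are available.
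2. *Target sites.* Each role still has at least $(K-2)M$ correct terminals of the intended type. Form $(K-2)M$ sites from them, and use $a$ at each.
3. *Leftovers.* The remaining terminals are correct, and each role has the same number of them. Group them arbitrarily. At each such site, use a potential minimizer for the set of active roles.

We claim that this allocation is an equilibrium. A deviation by an inner user changes only the state of her switch and leaves $\pi$ unchanged. By Lemma 4, it cannot lower the potential.

Now let a terminal of role $i$ and type $t$ deviate. Let $\chi\in\{-1,0,1\}$ be the change in $\pi$. By Lemma 4, the potential of her switch changes by at least $-\theta_i^t\chi$. It suffices to show that the change $D$ in the potential of her site satisfies

$$D\ge\theta_i^t\chi.\tag{2}$$

We first find a set $S$ with $D\ge\mu_i(S)\chi$. At a site from step 1 or 3, the set of active roles works, because the site minimizes the potential for that set.

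At a target site, let $x_e\le n$ be the load that the other users put on $e\in F$. There are $n+1$ roles whose only action is $\{e\}$. Form $S$ by taking $x_e$ of them for each $e$, avoiding role $i$. The game $W_S$ has a single allocation, so

$$\mu_i(S)=\min_{A\in\mathcal A_i}\sum_{e\in A}\big[\ell_e(x_e+1)+\tau_e(x_e+1)\big].$$

Every action of role $i$ costs at least this amount at her site. If she is currently active, she pays exactly this amount there, because $a$ is an equilibrium. Thus $D\ge\mu_i(S)\chi$ again.

If the terminal errs, then $\mu_i(S)=\theta_i^t$ by step 1. If she is correct and $t=1$, then $\chi\le0$ and $\mu_i(S)\le\theta_i^1$. If she is correct and $t=0$, then $\chi\ge0$ and $\mu_i(S)\ge\theta_i^0$. Eq. (2) holds in all three cases, which proves the claim.

This equilibrium costs at least $(K-2)M\cdot SC(a)$. Compare it with a benchmark that is optimal for $W_{S^*}$ at every target site. The other $2M$ main sites cost at most $V$ each, and the gates cost at most $M$ in total. Lemma 2 gives

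$$(K-2)M\cdot SC(a)\le\gamma\big[(K-2)M\cdot\mathrm{MinCost}(W_{S^*})+(2V+1)M\big].$$

Since $\gamma(2V+1)\le K-2$, Eq. (1) follows. ∎

## 5. Tolls of logarithmic radius

*Proof of Theorem 2.* Part 1 recalls, with proof, how (4, 5) turn a fractional allocation into tolls. Part 2 obtains a suitable fractional allocation from views of logarithmic radius.

**Part 1.** Write $(x)_k=x(x-1)\cdots(x-k+1)$. Expanding monomials with Stirling numbers of the second kind gives

$$c_e(x):=x\ell_e(x)=\sum_{k=1}^{d+1}\beta_{e,k}(x)_k,\qquad\beta_{e,k}\ge0.$$

Let $P_e(v)=\sum_k\beta_{e,k}v^k$. The Stirling coefficients of $x^{j}$ sum to $B_j$, so

$$P_e(x)\le B_{d+1}\,c_e(x)\qquad\text{for all integers }x\ge0.\tag{3}$$

Suppose each user $i$ is assigned a distribution $y_i$ over her actions, and let $v_e$ be the expected load on $e$. With the convention $0^0=1$, define

$$f_e(x)=\sum_{k=1}^{d+1}\beta_{e,k}\sum_{l=0}^{k-1}(x-1)_l\,v_e^{\,k-1-l},\qquad\tau_e=f_e-\ell_e.$$

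The terms with $l=k-1$ add up to $\ell_e(x)$. Hence $\tau_e\ge0$, and $\tau_e$ is constant when $d=1$. The function $f_e$ is nondecreasing on the positive integers, and telescoping gives

$$xf_e(x)-v_ef_e(x+1)=c_e(x)-P_e(v_e).$$

At an equilibrium $a$, no user gains by drawing a new action from $y_i$. Summing over users yields $\sum_e|a|_ef_e(|a|_e)\le\sum_ev_ef_e(|a|_e+1)$. Therefore

$$SC(a)\le\sum_eP_e(v_e).\tag{4}$$

**Part 2.** Let $\xi=\varepsilon/(4(d+1))$ and $H=\lceil\xi^{-1}\ln(N/\xi)\rceil$. Consider the following random experiment. Each user $k$ draws an independent exponential variable $s_k$ of rate $\xi$. User $i$ gives each user $k$ in her connected component the score $\min(s_k,H)-\mathrm{dist}(i,k)$. She *joins* $k$ if this score exceeds every other score by more than $1$. The users who join the same $k$ form a *district*.

The scores given by adjacent users differ by at most $1$, so adjacent users cannot belong to different districts. Distinct districts therefore use disjoint sets of edges.

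Without truncation at $H$, exactly one user has the highest score, almost surely. For every threshold $z$ we have $\Pr(s_k>z+1)\ge e^{-\xi}\Pr(s_k>z)$. Conditioning on the other variables and summing over $k$ shows that, without truncation, $i$ joins a district with probability at least $e^{-\xi}$. Truncation changes some variable with probability at most $Ne^{-\xi H}\le\xi$. Thus $i$ joins a district with probability at least $1-2\xi$.

Each district independently draws a uniformly random minimum-cost allocation of the game played by its own members. Let $X_e$ be the resulting loads. Restricting a global optimum to the districts shows that

$$\sum_ec_e(X_e)\le\mathrm{MinCost}(G).$$

Let $y_i$ be the distribution of user $i$'s action, conditional on her joining a district. Then $v_e\le\mathbb E[X_e]/(1-2\xi)$. Each $P_e$ has nonnegative coefficients and degree at most $d+1$. Eq. (4), Jensen's inequality and Eq. (3) give

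$$SC(a)\le\frac{\sum_e\mathbb E[P_e(X_e)]}{(1-2\xi)^{d+1}}\le\frac{B_{d+1}}{1-\varepsilon/2}\,\mathrm{MinCost}(G)\le(1+\varepsilon)B_{d+1}\,\mathrm{MinCost}(G).$$

It remains to bound the radius. Every user gives herself a nonnegative score. She can therefore join only a user within distance $H$, and users beyond distance $H+1$ do not affect her decision. The district of $i$ thus lies within distance $2H$ of $i$, and $y_i$ is determined by the game played by the users within distance $3H+1$.

The experiment uses no names, and the tolls depend only on its probabilities, not on its outcome. Hence $\tau_e$ is a deterministic function of the isomorphism class of the view of radius $3H+2$. ∎
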